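# A Nonlinear Rayleigh Criterion for the Torque in Forced Axisymmetric Taylor–Couette Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study axisymmetric, axially periodic Navier–Stokes flows of arbitrary amplitude between no-slip rotating cylinders, for any gap width. The input is a meridional (radial and axial) body force, and the output is the mean torque. We prove that the torque divided by the viscosity is bounded uniformly in the Reynolds number if and only if Rayleigh's criterion holds and the inner cylinder rotates. This equivalence holds for forces that do no net work. It also holds for forces whose $H^{-1}$ norm is at most a fixed, arbitrarily small multiple of the viscosity.

In particular, if the angular momenta at the inner and outer walls satisfy $0<\Gamma_1\le\Gamma_2$, then every unforced axisymmetric flow has a mean torque of at most $(1+\Gamma_2/\Gamma_1)/2$ times the laminar one. For forces that do no net work we find the optimal constant. It follows from a dissipation inequality that gives, in the limit of large Reynolds number, the exact minimal power needed to sustain a prescribed torque. Finally, for $0<\Gamma_1\le\Gamma_2$ and a fixed geometry, we show that unforced steady cellular (Taylor vortex) flows do not exist at large Reynolds numbers.

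## 1. Introduction

### 1.1. Literature Review

Consider two coaxial cylinders with radius ratio $\eta<1$ and angular velocities $\Omega_1$ (inner) and $\Omega_2$ (outer), and let $\mu=\Omega_2/\Omega_1$. Rayleigh (1917) argued that a circular flow is stable to axisymmetric disturbances when its squared angular momentum does not decrease outwards. For Couette flow, this means $\mu\ge\eta^2$ or $\Omega_1=0$. Synge (1938) confirmed the criterion for the linearized viscous equations at every Reynolds number $Re$.

Less is known at finite amplitude. The energy method (Serrin 1959) requires a small shear Reynolds number. Joseph & Hung (1971) introduced weighted energies, but curvature then leaves a cubic term, and their extension of Synge's theorem is conditional on the size of the disturbance. Yau, Wang & Rusak (2016) reported further sufficient conditions for axisymmetric stability, obtained by requiring an energy–Casimir functional to decay. The uniqueness theorems of Kozono, Terasawa & Wakasugi (2023) for steady flows also assume smallness.

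The cubic term is absent from rotating plane Couette flow, which describes the limit $\eta,\mu\to1$. There, weighted energies control all streamwise constant perturbations (Leclercq, Nguyen & Kerswell 2016, Appendix B). Ahmadi, Valmorbida, Gayme & Papachristodoulou (2018) used such energies as storage functionals in a nonlinear input-output theory. They proposed bounds on time-averaged dissipation and non-quadratic storage functionals as further problems. Quartic Lyapunov functionals have since been found for two-dimensional plane flows, at Reynolds numbers moderately above the energy limit (Fuentes, Goluskin & Chernyshenko 2022; Darrow, Carlson & Goluskin 2026).

For arbitrary solutions between cylinders, the background method bounds the ratio of the mean torque to the laminar torque by a multiple of $Re$ (Constantin 1994; Kumar 2022). These bounds include three-dimensional flows. They depend only on the relative rotation of the cylinders, so they cannot detect Rayleigh's criterion.

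### 1.2. Contribution

We give a form of Rayleigh's criterion that holds at arbitrary amplitude and classifies every pair of rotation rates. All flows are axisymmetric and axially periodic, and all forces are meridional.

- Under forces that do no net work, or forces of the size of the laminar viscous stress, the torque keeps its laminar scaling exactly when $\eta^2\le\mu<\infty$ (Theorem 3.3).
- We determine the least mean power that sustains a given torque as $Re\to\infty$ (Theorem 3.5). For $1+\eta^2<\mu<\infty$ this power can be negative, although Rayleigh's criterion holds.
- For unforced flows with $\eta^2\le\mu<\infty$, the bound $O(Re)$ on the torque ratio improves to an explicit constant (Corollary 4.1). With the inner cylinder at rest it improves to $O(Re^{1/3})$ (Proposition 4.2).
- For $\eta^2\le\mu<\infty$ and large $Re$, Couette flow is the only unforced steady cellular flow of a given period (Theorem 4.4).

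For $\eta^2\le\mu\le1+\eta^2$, the conclusions on unforced flows also follow from the classical energy–Casimir functional, and we claim no novelty for them. The new range is $\mu>1+\eta^2$, where the swirl can supply net energy to a meridional flow.

Several ideas are borrowed. Fluxes through isosurfaces were used by Nakamura (1996) and Winters & D'Asaro (1996). Bounding dissipation through a potential energy balance follows Paparella & Young (2002) and, for nonlinear buoyancy, Nycander (2010). The short-wave vortices of Appendix C are modelled on the formal asymptotics of Hall & Lakin (1988) and Deguchi (2023). Appendix E combines Batchelor's (1956) homogenization inside closed streamlines with a level-set analysis of the inviscid limit, in the spirit of Korobkov, Pileckas & Russo (2015).

### 1.3. Organization

Section 2 introduces the model. Section 3 states the criterion and the dissipation inequality behind it. Section 4 treats unforced flows, and Section 5 lists what remains open. The longer proofs are in Appendices A–E.

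## 2. The Flow Model

Let $D=(\eta,1)\times\mathbb R/L\mathbb Z$ be the meridional section, with coordinates $(r,z)$. We fix $(\Omega_1,\Omega_2)\ne(0,0)$ and vary $\nu=1/Re$. The meridional velocity $\boldsymbol v=(v_r,v_z)$ and the angular momentum $\Gamma=ru_\theta$ satisfy

$$\partial_t\boldsymbol v+\boldsymbol v\cdot\nabla\boldsymbol v+\nabla p=\nu\nabla^2\boldsymbol v+r^{-3}\Gamma^2\boldsymbol e_r+\boldsymbol d,\qquad\nabla\cdot\boldsymbol v=0,\tag{2.1}$$

$$\partial_t\Gamma+\boldsymbol v\cdot\nabla\Gamma=\nu\Delta_*\Gamma,\qquad\Delta_*=\nabla^2-\frac2r\partial_r.\tag{2.2}$$

The operators are the three-dimensional ones acting on axisymmetric fields, and $\boldsymbol d=(d_r,d_z)$ is the input. On the walls, $\boldsymbol v=0$ and $\Gamma$ equals $\Gamma_1=\eta^2\Omega_1$ or $\Gamma_2=\Omega_2$. All fields, including $p$, are smooth and $L$-periodic in $z$.

Put $s=r^2$, $s_1=\eta^2$ and $h=1-s_1$. Couette flow is

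$$\boldsymbol v=0,\qquad\Gamma_C=As+B,\qquad A=\frac{\Gamma_2-\Gamma_1}{h},\qquad B=\frac{s_1(\Omega_1-\Omega_2)}h .$$

We also use

$$\kappa=\mu-\eta^2=Ah/\Omega_1,$$

with the conventions $\mu=\infty$ and $1/\kappa=0$ when $\Omega_1=0$.

An overbar denotes the axial mean. We write $\int_Df=\int_\eta^1\overline f\,r\,dr$ and $\|f\|^2=\int_D|f|^2$. The norm $\|\cdot\|_{-1}$ is dual to $\|\nabla\cdot\|$ on fields that vanish at the walls. For a function of $s$ alone,

$$\int_Df=\tfrac12\int_{s_1}^1f\,ds,\qquad|\nabla f|^2=4sf'^2,\qquad\Delta_*f=4sf''.$$

A solution is *admissible* if the mean input power $T^{-1}\int_0^T\int_D\boldsymbol d\cdot\boldsymbol v\,dt$ is bounded above as $T\to\infty$. The time averages used below are then bounded (Appendix A). We write $\langle f\rangle$ for the limit of $T^{-1}\int_0^T\int_Df\,dt$ along any sequence $T\to\infty$ on which these averages converge. Our bounds hold for every such sequence, so they also hold for upper limits.

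The output $J$ is the time average of $\overline{r\partial_r\Gamma-2\Gamma}$ on a wall. It is the same on both walls, and the mean torque per unit length is $2\pi\nu J$. Couette flow has $J_C=-2B$.

## 3. Dissipation Inequalities for the Torque

### 3.1. Input-Output Properties

**Definition 3.1 (Input classes).** The forcing of a solution is *passive* if

$$\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_D\boldsymbol d\cdot\boldsymbol v\,dt\le0 .$$

It has *size* $\varepsilon$ if

$$\limsup_{T\to\infty}\frac1T\int_0^T\|\boldsymbol d\|_{-1}^2\,dt\le\varepsilon^2\nu^2 .$$

Both classes contain $\boldsymbol d=0$, and both give admissible solutions. The second class contains the meridional forces produced by stresses of order $\varepsilon\nu$. For comparison, the laminar viscous stress is of order $\nu$.

**Definition 3.2 (Laminar torque scaling).** A class of forcings has *laminar torque scaling* if $|J|$ is bounded uniformly over all $Re>0$ and all solutions with forcing in that class.

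**Theorem 3.3.** *Fix $\eta$, $L$, $\Omega_1$ and $\Omega_2$. The following are equivalent.*

I) $\eta^2\le\mu<\infty$.

II) *Passive forcings have laminar torque scaling.*

III) *For every $\varepsilon>0$, forcings of size $\varepsilon$ have laminar torque scaling.*

IV) *For some $\varepsilon>0$, forcings of size $\varepsilon$ have laminar torque scaling.*

*When these hold, the bounds do not depend on $L$.*

The proof is given at the end of this section.

### 3.2. The Power Needed to Sustain a Torque

On the Rayleigh line $A=0$, every admissible solution has $J=J_C$ (Appendix A). For $A\ne0$, define

$$S=\frac{\Gamma-B}A,\qquad m=\frac{J-J_C}{2A},\qquad I=\Big\langle\frac{1-s}{s}|\nabla S|^2\Big\rangle .\tag{3.1}$$

Thus $S$ solves (2.2) with $S=s$ on the walls, and $m$ measures the excess torque.

We use storage functionals of the form

$$V=\int_D\Big(\tfrac12|\boldsymbol v|^2+\frac{\Gamma^2}{2s}+F(S)\Big).$$

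The last two terms have the following averaged balances.

**Proposition 3.4.** *Let $A\ne0$. Every admissible solution has $m\ge0$. For every continuous $f$,*

$$\langle f(S)|\nabla S|^2\rangle=2\int_{s_1}^1(\sigma+m)f(\sigma)\,d\sigma .\tag{3.2}$$

*The mean work $\mathcal P=\langle r^{-3}\Gamma^2v_r\rangle$ of the centrifugal force satisfies*

$$\mathcal P/\nu=2A^2h+2Am(\Omega_2-\Omega_1)-A^2\langle s^{-1}|\nabla S|^2\rangle,\tag{3.3}$$

*or equivalently*

$$\mathcal P/\nu=(\Gamma_2-\Gamma_1)^2\Big(1-\frac I{h^2}-\frac{2m}\kappa\Big).\tag{3.4}$$

The best choice of $F$ depends on the torque. To state the result, define

$$E(m)=(1-c)^2,\qquad\text{where }c\in(0,1]\text{ solves }\ c\,e^{1/c-1}=1+m .\tag{3.5}$$

As $m$ increases from $0$ to $\infty$, $c$ decreases from $1$ to $0$, and $E'(m)=2ce^{1-1/c}$. Hence $E$ is strictly concave, with

$$E(0)=0,\qquad E'(0)=2,\qquad 0\le E<1 .$$

**Theorem 3.5.** *Let $A\neq0$.*

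I) *Every admissible solution satisfies*

$$\nu\langle|\nabla\boldsymbol v|^2\rangle+\nu(\Gamma_2-\Gamma_1)^2\Big(\frac{2m}\kappa-E(m)\Big)\le\langle\boldsymbol d\cdot\boldsymbol v\rangle .\tag{3.6}$$

II) *Let $m_0>0$ and $\delta>0$. For all sufficiently large $Re$, there is a time-periodic forced solution with $|m-m_0|<\delta$ and*

$$\langle\boldsymbol d\cdot\boldsymbol v\rangle\le\nu(\Gamma_2-\Gamma_1)^2\Big(\frac{2m_0}\kappa-E(m_0)+\delta\Big).$$

The proof is in Appendix B. The flows in II) carry thin shells of fluid to the outer wall, mix them there and bring them back. Mixing angular momentum at radius $r$ destroys kinetic energy in proportion to $r^{-2}$, so it costs least at the outer wall. The optimal mean profile is laminar near that wall and logarithmic in $1-s$ elsewhere.

These flows need large forces. The next proposition, proved in Appendix C, shows that small steady forces already give large torques when I) of Theorem 3.3 fails.

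**Proposition 3.6.** *Suppose that $\mu<\eta^2$ or $\Omega_1=0$. Given $M,\varepsilon>0$, for all sufficiently large $Re$ there is a steady forced solution with $\|\boldsymbol d\|_{-1}\le\varepsilon\nu$ and $|J|>M$.*

*Proof of Theorem 3.3.* Assume I). If $A=0$, then $J=J_C$. Otherwise $0<\kappa<\infty$. For passive forcing, (3.6) and $E<1$ give $0\le m\le\kappa/2$. For forcing of size $\varepsilon$, Young's inequality gives $\langle\boldsymbol d\cdot\boldsymbol v\rangle\le\nu\langle|\nabla\boldsymbol v|^2\rangle+\nu\varepsilon^2/4$, so

$$0\le m\le\frac\kappa2\Big(1+\frac{\varepsilon^2}{4(\Gamma_2-\Gamma_1)^2}\Big).$$

Since $J=J_C+2Am$, this proves II), III) and IV).

If I) fails, then $A\ne0$ and $1/\kappa\le0$. Thus $2m_0/\kappa-E(m_0)<0$ for every $m_0>0$. Theorem 3.5 II) then provides passive forcings with $m$ arbitrarily large, so II) fails. Proposition 3.6 shows that III) and IV) fail. ∎

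## 4. Consequences for Unforced Flows

### 4.1. Both Cylinders Rotating

For $\kappa>1$, let $m_*(\kappa)$ be the unique positive root of $\kappa E(m)=2m$.

**Corollary 4.1.** *Let $\eta^2\le\mu<\infty$, and let the forcing be zero or passive. If $\mu\le1+\eta^2$, then $J=J_C$. If $\mu>1+\eta^2$, then for all $Re$ and $L$,*

$$1\le\frac J{J_C}\le N_*:=1+\frac{\kappa\,m_*(\kappa)}{\eta^2(\mu-1)}<\frac12\Big(1+\frac{\Gamma_2}{\Gamma_1}\Big).\tag{4.1}$$

*In the latter case, for each $L$, the supremum of $J/J_C$ over passively forced solutions tends to $N_*$ as $Re\to\infty$.*

*Proof.* We may assume $A\ne0$. By (3.6), $2m\le\kappa E(m)$. Strict concavity then gives $m=0$ if $\kappa\le1$, and $m\le m_*$ if $\kappa>1$. In the second case,

$$J/J_C=1-Am/B=1+\frac{\kappa m}{\eta^2(\mu-1)}.$$

For the last inequality in (4.1), put $x=1/c-1$. Then

$$2m=2c(e^x-1-x)\ge\frac{(1-c)^2}c\ge\frac E{1-E}.$$

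Hence $E\le2m/(1+2m)$, which gives $m_*\le(\kappa-1)/2<(\mu-1)/2$. It follows that $N_*<1+\kappa/(2\eta^2)=(1+\Gamma_2/\Gamma_1)/2$.

Optimality follows from Theorem 3.5 II), since $2m_0/\kappa<E(m_0)$ for $0<m_0<m_*$. ∎

Without forcing, the mean dissipation per unit length equals the power $2\pi\nu J(\Omega_2-\Omega_1)$ supplied by the walls. So (4.1) also bounds the ratio of the mean dissipation to its laminar value. For example, $\eta=0.7$ and $\mu=2$ give $N_*\approx1.15$.

### 4.2. Inner Cylinder at Rest

By Theorem 3.3, no constant bound can hold for all passive forcings when $\Omega_1=0$. The growth is nevertheless much slower than the general bound $O(Re)$.

**Proposition 4.2.** *If $\Omega_1=0$ and the forcing is zero or passive, then $|J|\le C(1+Re^{1/3})$, where $C$ depends only on $\eta$ and $\Omega_2$.*

The proof is in Appendix D.

### 4.3. Steady Taylor Vortices

Define the stream function by $rv_r=-\partial_z\psi$ and $rv_z=\partial_r\psi$, with $\psi=0$ on the inner wall.

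**Definition 4.3 (Cellular flow).** A steady flow is *cellular* if $\psi$ also vanishes on the outer wall and every component of $\{\psi\ne0\}$ in the strip $(\eta,1)\times\mathbb R$ is bounded.

Every flow with a mirror plane $z=\text{const}$ is cellular, because $\psi$ vanishes on that plane and on its translates by $L$. This includes the classical Taylor vortices, whose bifurcation from Couette flow for $0\le\mu<\eta^2$ was established by Velte (1966) and Yudovich (1966).

**Theorem 4.4.** *Fix $\eta$, $L$, $\Omega_1$ and $\Omega_2$ with $\eta^2\le\mu<\infty$. There is $Re_0$ such that, for $Re\ge Re_0$, Couette flow is the only steady cellular solution with $\boldsymbol d=0$.*

No restriction is placed on the amplitude. The proof, in Appendix E, uses the compactness supplied by (3.6).

## 5. Discussions

The table summarizes the bounds on the torque.

| Rotation rates | Zero or passive forcing | Forcing of size $\varepsilon>0$ |
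|---|---|---|
| $\mu<\eta^2$ | $J$ unbounded over passive forcings | $J$ unbounded |
| $\eta^2\le\mu\le1+\eta^2$ | $J=J_C$ | $J$ bounded |
| $1+\eta^2<\mu<\infty$ | $J/J_C\le N_*$, optimal for passive forcings | $J$ bounded |
| $\Omega_1=0$ | $J=O(Re^{1/3})$, unbounded over passive forcings | $J$ unbounded |

All our lower bounds use a force. We have not shown that unforced solutions have unbounded $J$ when $\mu<\eta^2$.

We have also not decided whether Couette flow attracts every unforced axisymmetric solution at every $Re$ when $\mu>1+\eta^2$. Corollary 4.1 shows that (2.2) and the meridional energy inequality alone cannot prove this, because passively forced flows obey both on average. Theorem 4.4 goes further by using the vorticity equation. It covers only steady cellular flows, and its proof gives no value for $Re_0$.

## Appendix A. Proof of Proposition 3.4

**Boundedness of the averages.** By the maximum principle, $\Gamma$ is bounded for all time. The meridional energy equation is

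$$\frac12\frac d{dt}\|\boldsymbol v\|^2+\nu\|\nabla\boldsymbol v\|^2=\int_Dr^{-3}\Gamma^2v_r+\int_D\boldsymbol d\cdot\boldsymbol v .$$

It bounds the time averages of $\|\nabla\boldsymbol v\|^2$ for admissible solutions. It does the same for forcings of size $\varepsilon$, which therefore give admissible solutions. It also yields

$$\nu\langle|\nabla\boldsymbol v|^2\rangle\le\mathcal P+\langle\boldsymbol d\cdot\boldsymbol v\rangle,\tag{A.1}$$

with equality for steady or time-periodic solutions.

The function $\vartheta=\Gamma-\Gamma_C$ vanishes on the walls and satisfies

$$\partial_t\vartheta+\boldsymbol v\cdot\nabla\vartheta=\nu\Delta_*\vartheta-2Arv_r.$$

Note that $\int_D\vartheta\Delta_*\vartheta=-\|\nabla\vartheta\|^2$ and $\overline{v_r}=0$. Testing with $\vartheta$ bounds the averages of $\|\nabla\Gamma\|^2$. Testing with a radial function that equals $1$ near one wall and $0$ near the other bounds the averages of each wall torque. Testing with $1$ shows that the two mean torques agree. If $A=0$, the first test shows that $\|\vartheta\|$ decays exponentially, and the second then gives $J=J_C$.

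**Proof of (3.2).** For $F''=f$, integration by parts gives

$$\frac1\nu\frac d{dt}\int_DF(S)=\Big[F'(s)\,\overline{r\partial_rS}-2F(s)\Big]_{s=s_1}^{s=1}-\int_Df(S)|\nabla S|^2 .$$

By (3.1), the time average of $\overline{r\partial_rS}$ on either wall is $2(s+m)$. The derivative of $2(\sigma+m)F'(\sigma)-2F(\sigma)$ is $2(\sigma+m)f(\sigma)$. Averaging in time proves (3.2).

**Proof that $m\ge0$.** Let $\Lambda\in C^1(\mathbb R)$ equal $\log\sigma$ on $[s_1,1]$. Then $\Lambda(S)$ has the same wall values as the harmonic function $\log s$. Dirichlet's principle and (3.2) give

$$2\int_{s_1}^1\frac{\sigma+m}{\sigma^2}\,d\sigma=\langle|\nabla\Lambda(S)|^2\rangle\ge\|\nabla\log s\|^2=2\int_{s_1}^1\frac{d\sigma}\sigma .$$

**Proof of (3.3) and (3.4).** Since $s^{-1}\Delta_*\Gamma=\nabla\cdot(s^{-1}\nabla\Gamma)$,

$$\frac d{dt}\int_D\frac{\Gamma^2}{2s}=-\int_Dr^{-3}\Gamma^2v_r-\nu\int_D\frac{|\nabla\Gamma|^2}s+\nu\Big[\frac\Gamma s\,\overline{r\partial_r\Gamma}\Big]_{s_1}^1 .$$

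The bracket averages to $2A^2h+2Am(\Omega_2-\Omega_1)$, which proves (3.3). By (3.2) with $f=1$,

$$\langle s^{-1}|\nabla S|^2\rangle=I+h(2-h)+2mh.$$

Substituting this and using $\Omega_2-\Omega_1-Ah=-h\Omega_1$ gives

$$\mathcal P/\nu=A^2(h^2-I)-2A\Omega_1hm,$$

which is (3.4). ∎

## Appendix B. Proof of Theorem 3.5

### B.1. The Inequality

By (A.1) and (3.4), it suffices to prove

$$I\ge h^2(1-E(m))=h^2(2c-c^2).\tag{B.1}$$

Put

$$y=1-s,\qquad\tau=\frac{1-S}{1+m},\qquad\tau_1=\frac h{1+m},\qquad\tau_*=c\tau_1 .$$

Then $\tau=0$ at $y=0$ and $\tau=\tau_1$ at $y=h$. By (3.5), the profile

$$\tau^o(y)=\begin{cases}y,&0\le y\le\tau_*,\\ \tau_*\big(1+\log(y/\tau_*)\big),&\tau_*\le y\le h\end{cases}$$

has the same end values. Define

$$\phi(\tau)=1-\frac{(1-\tau_*)^2}{(1-\tau)^2}\qquad(0\le\tau\le\tau_*),$$

and extend $\phi$ continuously by constants. Then $0\le\phi\le1$, and $\phi=0$ for $\tau\ge\tau_*$.

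**Lemma B.1.** *Among Lipschitz functions on $[0,h]$ with these end values, $\tau^o$ minimizes*

$$Q[\tau]=\int_0^h\big((1-\phi(\tau))\,y+\phi(\tau)\big)\,\tau_y^2\,dy .$$

*Proof.* Replace $\tau$ by $\min(\tau_1,\max_{[0,y]}\tau)$. Almost everywhere, the new function either has zero derivative or has the same value and derivative as the old one. Hence $Q$ does not increase, and we may assume that $\tau$ is nondecreasing.

Let $q=\min(\tau,\tau_*)$. Where $\tau>0$, we have

$$y\tau_y^2\ge2q\tau_y-\frac{q^2}y,\qquad\tau_y^2\ge\Big(2+\log\frac\tau y\Big)\tau_y-\frac\tau y .\tag{B.2}$$

The first inequality is a completed square. The second follows from $\tau_y^2+\xi\ge2\sqrt\xi\,\tau_y\ge(2+\log\xi)\tau_y$ with $\xi=\tau/y$.

Set $P(\tau)=(1-\phi)q^2+\phi\tau$, so that $P(0)=0$. For $\tau<\tau_*$ we have $\phi'=-2(1-\phi)/(1-\tau)$, which gives $P'=\phi$. The same identity holds for $\tau>\tau_*$, where both sides vanish. Let $R$ be a primitive of the integrable function $2q(1-\phi)+\phi\,(2+\log\tau)$.

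Adding the inequalities (B.2) with weights $1-\phi$ and $\phi$ gives

$$\big((1-\phi)y+\phi\big)\tau_y^2\ge\frac d{dy}\big(R(\tau)-P(\tau)\log y\big).$$

On $\{\tau=0\}$, both sides vanish almost everywhere. Since $P(\tau)\log y\to0$ as $y\to0$, the integral of the right side depends only on the end values.

For $\tau^o$, the first inequality in (B.2) is an equality everywhere, and the second is an equality wherever $\phi\ne0$. ∎

Apply the lemma at each $(z,t)$ and discard the axial derivatives. This gives

$$\frac I{(1+m)^2}+\langle\phi(\tau)|\nabla\tau|^2\rangle\ge2Q[\tau^o]=2\int_0^hy\,(\tau^o_y)^2\,dy+2\int_0^{\tau_*}(1-y)\phi(y)\,dy .$$

By (3.2), the second term on the left equals the last term on the right. Also,

$$2\int_0^hy\,(\tau_y^o)^2\,dy=\tau_*^2(2/c-1),\qquad(1+m)\tau_*=ch.$$

This proves (B.1), and hence part I).

### B.2. Mixing at the Outer Wall

We now consider

$$\partial_tS+\boldsymbol w\cdot\nabla S=\Delta_*S,\qquad S=s\text{ on the walls}.\tag{B.3}$$

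A *stirring* is a smooth divergence-free meridional field $\boldsymbol w$ with compact support in $D\times(0,t_1)$, where $t_1$ is its duration. For every stirring, the difference $e$ of two solutions satisfies

$$\|e(t)\|^2+2\int_0^t\|\nabla e\|^2\,dt'=\|e(0)\|^2 .\tag{B.4}$$

Divide $(s_1,1)$ into $n>3$ equal intervals, which we call shells. For $f_0,f_1\in L^2(D)$, write $f_0\rightsquigarrow f_1$ if some stirring, applied to the initial value $f_0$, makes the following four quantities simultaneously as small as desired:

$$t_1,\qquad\|S(t_1)-f_1\|,\qquad\Big|\int_0^{t_1}\|\nabla S\|^2dt-\frac{\|f_0\|^2-\|f_1\|^2}2\Big|,\qquad\int_0^{t_1}\!\!\int_{D\cap\{s<1-3h/n\}}|\nabla S|^2\,dt .$$

This relation is transitive, because (B.4) does not depend on the stirring.

**Lemma B.2.** *Let $f_0$ and $f_1$ be constant on each shell and nondecreasing in $s$. Suppose that $\int_{s_1}^s(f_0-f_1)\,ds'\le0$ for all $s$, with equality at $s=1$. Then $f_0\rightsquigarrow f_1$.*

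*Proof.* The hypothesis says that the values of $f_0$ majorize those of $f_1$. By Hardy, Littlewood & Pólya (1952, §2.19), $f_1$ is then obtained from $f_0$ by permutations and finitely many replacements of a pair of values $(x,x')$ by

$$\big(\alpha x+(1-\alpha)x',\ (1-\alpha)x+\alpha x'\big),\qquad0\le\alpha\le1 .$$

It is therefore enough to realize permutations, and such replacements in the two outermost shells.

*Permutations.* In the coordinates $(s,z)$, volume is proportional to area. Suppose that $f_0$ is constant on the cells of a uniform rectangular grid. Any permutation of its values is a product of exchanges of adjacent cells. Each exchange is produced by a half-turn of the union of the two cells.

Outside a set of arbitrarily small measure, this half-turn is the flow map of a stirring supported in that union (compare Brenier & Gangbo 2003). To see this, take as stream function the square of a smooth norm whose unit ball nearly fills the union. All its orbits have the same period, and half a period maps each point to its opposite. Then cut off the field near the centre and near the boundary.

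Run the resulting stirring in a time $t_1\to0$. After rescaling time, the diffusivity in (B.3) is $t_1$. For smooth data equal to $s$ near the walls, the purely transported function solves this equation with residual $O(t_1)$. The energy estimate shows that $S(t_1)$ converges to the transported data and that the dissipation tends to zero. By (B.4) and density, the same holds for all $L^2$ data. Thus $f_0\rightsquigarrow f_1$ for every permutation of cell values.

*Replacements.* Exchange fine axial stripes between the two outermost shells, in proportion tending to $1-\alpha$. This gives permutations $f^k$ of $f_0$ that converge weakly to the desired function $f_1$. The differences $f^k-f_1$ are supported in these two shells.

Now let the fluid rest for a time $t_1$. The solution starting from $f^k$ is $S^1+e^k$, where $S^1$ starts from $f_1$. As $t_1\to0$, we have $S^1(t_1)\to f_1$, and the dissipation of $S^1$ tends to zero.

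Fix $t_1$ and let $k\to\infty$. The diffusion semigroup is compact, so $\|e^k(t)\|\to0$ for every $t>0$. By (B.4),

$$2\int_0^{t_1}\|\nabla e^k\|^2dt\to\lim_k\|f^k-f_1\|^2=\|f_0\|^2-\|f_1\|^2 .$$

Finally, let $\chi(s)$ be smooth, zero on the two outermost shells, and equal to $1$ for $s<1-3h/n$. Testing the equation with $\chi^2e^k$ gives

$$\int_0^{t_1}\|\chi\nabla e^k\|^2dt\le C\int_0^{t_1}\|e^k\|^2dt\to0.\qquad∎$$

### B.3. Attainability

**The profile.** Let $S^o(s)=1-(1+m_0)\tau^o(1-s)$, where $\tau^o$ is defined with $m=m_0$. This function is $C^1$ and convex, and its derivative is positive. By the computation in §B.1,

$$2\int_{s_1}^1(1-s)(S^{o\prime})^2\,ds=h^2(1-E(m_0)).\tag{B.5}$$

The continuous function $g=S^o+m_0-sS^{o\prime}$ is nonincreasing and vanishes near $s=1$, so $g\ge0$. Note also that $g/s^2=-((S^o+m_0)/s)'$.

By mollifying $g$, cutting it off near the walls and multiplying by a constant close to $1$, we obtain a nonnegative $g_0\in C_c^\infty(s_1,1)$ such that:

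- $g_0$ is as close to $g$ in $L^2$ as desired;
- $g_0$ exceeds $g$ pointwise by as little as desired;
- $\int g_0s^{-2}ds=\int gs^{-2}ds$.

Define $S_0$ by $S_0+m_0-sS_0'=g_0$ and $S_0(1)=1$. Then $S_0$ is smooth, $S_0(s_1)=s_1$ and $S_0'>0$. Moreover, $S_0$ is as close to $S^o$ in $H^1$ as desired. We now fix $S_0$.

**One cycle.** Start (B.3) from $S_0$ and let the fluid rest for a short time $T$. Since $\Delta_*S_0=-4g_0'$ has compact support, the solution reaches

$$S_T=S_0-4Tg_0'$$

up to an error $O(T^2)$ in $L^2$. Its gradient tends to $\nabla S_0$ in mean square over $(0,T)$ as $T\to0$.

For small $T$, the function $S_T$ is increasing, and $\int_{s_1}^s(S_T-S_0)\,ds'=-4Tg_0(s)$. Hence the shell averages of $S_T$ and $S_0$ satisfy the hypotheses of Lemma B.2. Apply the lemma with $n\ge T^{-2}$ and tolerance $T^2$.

The complete cycle has duration $T+O(T^2)$. By (B.4), it returns the solution to within $O(T^2)$ of $S_0$. Its mixing phase has dissipation

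$$\tfrac12\big(\|S_T\|^2-\|S_0\|^2\big)+O(T^2)=2T\int_{s_1}^1g_0S_0'\,ds+O(T^2).$$

When this dissipation is weighted by $(1-s)/s$, it is only $O(T^2)$.

**The periodic solution.** Repeat the cycle periodically. By (B.4) and Poincaré's inequality, the period map contracts $L^2$ distances by a factor $e^{-c_0T}$, where $c_0>0$ depends only on $\eta$. Its fixed point is therefore within $O(T)$ of $S_0$.

Let $e$ be the difference between the periodic solution and the solution starting from $S_0$. Then $\|e(0)\|=O(T)$, and $e$ changes by $O(T^2)$ between the start and the end of the cycle. By (B.4), the integral of $\|\nabla e\|^2$ over the cycle is $O(T^3)$. Consequently, as $T\to0$, the periodic solution satisfies

$$\langle|\nabla S|^2\rangle\to2\int_{s_1}^1(sS_0'+g_0)S_0'\,ds=2\int_{s_1}^1(\sigma+m_0)\,d\sigma,$$

$$I\to2\int_{s_1}^1(1-s)S_0'^2\,ds .$$

By (3.2) and (B.5), we can thus fix a smooth periodic $\boldsymbol w$ for which $(m,I)$ is as close as desired to $(m_0,h^2(1-E(m_0)))$.

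Finally, set $\boldsymbol v(t)=\nu\boldsymbol w(\nu t)$ and $\Gamma(t)=AS(\nu t)+B$, and define $\boldsymbol d$ by (2.1) with $p=0$. The numbers $m$ and $I$ do not depend on $\nu$. By (A.1) and (3.4),

$$\langle\boldsymbol d\cdot\boldsymbol v\rangle=\nu^3\langle|\nabla\boldsymbol w|^2\rangle+\nu(\Gamma_2-\Gamma_1)^2\Big(\frac{2m}\kappa-1+\frac I{h^2}\Big).$$

Taking $\nu$ small proves part II). ∎

## Appendix C. Proof of Proposition 3.6

In this appendix, primes denote $d/dr$. For a bounded function $a(r)$, consider the problem

$$r\big(1+\tfrac12a^2\big)G'-2G=J_a,\qquad G(\eta)=\Gamma_1,\quad G(1)=\Gamma_2,\tag{C.1}$$

for a function $G$ and a constant $J_a$. It has a unique solution, in which $2G+J_a$ is a multiple of $\exp\int^r4\,dr/(r(2+a^2))$. If $a$ converges boundedly almost everywhere, then so do $G$ and $G'$, and $J_a$ converges. Put $\Phi=(G^2)'/r^3$.

**Short-wave vortices.** Fix $a\in C_c^\infty(\eta,1)$ and $\lambda>0$. Let $k$ be the multiple of $2\pi/L$ nearest to $(\lambda/\nu^2)^{1/4}$, so that $\nu^2k^4=\lambda+O(1/k)$ as $\nu\to0$. Take $\boldsymbol v=\nu\boldsymbol w$, where

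$$\boldsymbol w=\big(ka\cos kz,\ -r^{-1}(ra)'\sin kz\big).$$

Let $\Gamma$ be the unique steady solution of (2.2). It is $2\pi/k$-periodic in $z$ and lies between $\Gamma_1$ and $\Gamma_2$.

Put $b=-aG'$ and $\Gamma^k=G+k^{-1}b\cos kz$. In $\boldsymbol w\cdot\nabla\Gamma^k-\Delta_*\Gamma^k$ the terms of order $k$ cancel, leaving

$$ab'\cos^2kz+r^{-1}(ra)'\,b\sin^2kz-\Delta_*G+O(1/k).$$

The axial mean of the first three terms is $(rab)'/(2r)-\Delta_*G$, which vanishes by (C.1). The residual is therefore $O(1/k)$ in $\|\cdot\|_{-1}$, and the energy estimate gives

$$\|\nabla(\Gamma-\Gamma^k)\|=O(1/k).$$

Near the walls $\boldsymbol w=0$, so $\overline{r\partial_r\Gamma-2\Gamma}$ is constant there. It follows that $J\to J_a$. Moreover,

$$r^{-3}\partial_z\Gamma^2=a\Phi\sin kz+O(1/k)\qquad\text{in }L^2 .$$

Define

$$\boldsymbol d=\nu^2(\boldsymbol w\cdot\nabla\boldsymbol w-\nabla^2\boldsymbol w)-r^{-3}\Gamma^2\boldsymbol e_r+\nabla p,$$

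choosing $p=p(r)$ so that $\overline{d_r}=0$. The component $d_z$ is a combination of $\sin kz$ and $\sin2kz$, so it also has zero axial mean. Since

$$\partial_z(\boldsymbol w\cdot\nabla\boldsymbol w-\nabla^2\boldsymbol w)=-k^4a\sin kz\,\boldsymbol e_r+O(k^3),$$

we obtain $\partial_z\boldsymbol d=-a(\lambda+\Phi)\sin kz\,\boldsymbol e_r+O(1/k)$ in $L^2$. All axial frequencies of $\boldsymbol d$ are at least $k$ in absolute value. Hence $\|\boldsymbol d\|_{-1}\le k^{-2}\|\partial_z\boldsymbol d\|$, and

$$\limsup_{\nu\to0}\frac{\|\boldsymbol d\|_{-1}}\nu\le\lambda^{-1/2}\|a(\lambda+\Phi)\| .\tag{C.2}$$

By the continuity noted after (C.1), it remains to find $\lambda$ and a merely bounded $a$ such that $|J_a|>M$ and the right side of (C.2) is less than $\varepsilon$. Changing the sign of $\Gamma$ if necessary, there are two cases.

**Case $\Gamma_1>0$ and $\Gamma_2<\Gamma_1$.** Fix $\gamma$ with $\max(\Gamma_2,0)<\gamma<\Gamma_1$, and let $r_0$ be close to $1$. On $(\eta,r_0)$ take

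$$G=\big(\Gamma_1^2-\lambda(r^4-\eta^4)/4\big)^{1/2},$$

with $\lambda>0$ chosen so that $G(r_0)=\gamma$. Then $\Phi=-\lambda$ on this interval.

On $(r_0,1)$ take $a=0$, and let $G$ be the Couette profile that joins $\gamma$ to $\Gamma_2$. This fixes $J_a$, and $J_a\to-\infty$ as $r_0\to1$.

On $(\eta,r_0)$, define $a$ by

$$1+\frac{a^2}2=\frac{J_a+2G}{rG'}.\tag{C.3}$$

On this interval $G'$ is negative, bounded and bounded away from zero, uniformly as $r_0\to1$. So for each $r_0$ close enough to $1$, $a$ is real and bounded. The right side of (C.2) is zero.

**Case $\Gamma_1=0<\Gamma_2$.** Take $G=\gamma(r-\eta)$ on $(\eta,r_0)$, and a Couette profile with $a=0$ on $(r_0,1)$. Fix $r_0$ so that $J_a>M$ for all small $\gamma>0$. Define $a$ on $(\eta,r_0)$ by (C.3), and put $\lambda=\gamma^2$. On this interval $a^2=O(1/\gamma)$ and $\Phi=O(\gamma^2)$. The right side of (C.2) is therefore $O(\gamma^{1/2})$, which is less than $\varepsilon$ for small $\gamma$. ∎

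## Appendix D. Proof of Proposition 4.2

Here $1/\kappa=0$, so (A.1) and (3.4) give

$$\langle|\nabla\boldsymbol v|^2\rangle+A^2I\le A^2h^2.$$

Thus $\nabla\boldsymbol v$ is bounded in mean square, and so is $\nabla S$ on the inner half of the gap. Both bounds are independent of $\nu$ and $L$.

Integrate the equation for $S$ from the inner wall to radius $r$, and use $\overline{v_r}=0$. This shows that $2m$ is the time average of

$$\overline{r\partial_rS-2S-\nu^{-1}rv_r(S-s_1)}$$

at every radius. Average this expression over $\eta<r<\eta+\delta$, where $\delta\le(1-\eta)/2$. Both $v_r$ and $S-s_1$ vanish at $r=\eta$. The Cauchy–Schwarz and Poincaré inequalities therefore give

$$m\le C(\delta^{-1/2}+\delta/\nu).$$

Choose $\delta=\min(\nu^{2/3},(1-\eta)/2)$. ∎

## Appendix E. Proof of Theorem 4.4

If $A=0$, a steady $\Gamma$ is constant, so $\mathcal P=0$ and $\boldsymbol v=0$. Otherwise we may assume that $A>0$ and $\Gamma_1>0$. Suppose that there are steady cellular solutions $(\boldsymbol v_n,S_n)$, different from Couette flow, with $\nu_n\to0$. We pass to subsequences without comment.

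**Step 1: compactness.** By (3.6) and (3.2), the quantities $m_n$, $\|\nabla\boldsymbol v_n\|$ and $\|\nabla S_n\|$ are bounded. Each $S_n$ satisfies the maximum and minimum principles on subdomains. In particular, $s_1\le S_n\le1$.

The $S_n$ are also equicontinuous, by Lebesgue's argument. Given a point of $\overline D$ and a small $\delta$, the bound on $\|\nabla S_n\|$ provides a circle about that point, with radius in $(\delta,\sqrt\delta)$, on whose intersection with $\overline D$ the oscillation of $S_n$ is at most $C|\log\delta|^{-1/2}$. Since $S_n$ is constant on each wall, the maximum principle gives the same bound inside the circle.

Hence we have the following limits:

- $m_n\to m\ge0$;
- $S_n\to S$ uniformly and weakly in $H^1$;
- $\boldsymbol v_n\to\boldsymbol v$ strongly in $L^2$ and weakly in $H^1$;
- $\psi_n\to\psi\in H^2$ uniformly.

Put $\Gamma=AS+B\ge\Gamma_1>0$ and $\zeta=\partial_zv_r-\partial_rv_z$. Passing to the limit in (2.2) and in the curl of (2.1) gives, in distributions,

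$$\boldsymbol v\cdot\nabla S=0,\qquad\partial_r(v_r\zeta)+\partial_z(v_z\zeta)=r^{-3}\partial_z\Gamma^2 .\tag{E.1}$$

**Step 2: $S$ is locally constant on $\{\psi\ne0\}$.** Choose smooth functions $\widetilde S_n\to S$, uniformly and strongly in $H^1$. By the coarea formula and (E.1),

$$\int_{\mathbb R}\int_{\{\psi_n=\alpha\}}|\partial_\ell\widetilde S_n|\,d\ell\,d\alpha=L\int_D|\boldsymbol v_n\cdot\nabla\widetilde S_n|\to0,$$

where $\ell$ is arc length. Along a subsequence, the inner integral tends to zero for almost every $\alpha$. By Sard's theorem, almost every $\alpha$ is also a regular value of all the $\psi_n$. For such $\alpha$, the oscillation of $S_n$ on each component of $\{\psi_n=\alpha\}$ tends to zero, uniformly over the components.

Let $K$ be a closed disc on which $\psi>0$, and choose such an $\alpha$ with $0<\alpha<\min_K\psi$. For large $n$, the disc lies in one component of $\{\psi_n>\alpha\}$ in the strip. Since the flow is cellular, this component is bounded and stays away from the walls. Its outer boundary is a closed curve in $\{\psi_n=\alpha\}$ that surrounds $K$. By the maximum principle, the oscillation of $S_n$ on $K$ tends to zero. The set $\{\psi<0\}$ is treated in the same way.

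**Step 3: $S$ depends only on $r$.** Take $\varphi\in C_c^\infty(D)$, and $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. Since $\boldsymbol v\zeta\in L^{4/3}$ and $\psi\in W^{1,4}$, we may test the second equation in (E.1) with $\varphi\chi(\psi/\delta)$. Using $\boldsymbol v\cdot\nabla\psi=0$ and letting $\delta\to0$, we obtain

$$\iint_{\{\psi=0\}}\varphi\,r^{-3}\partial_z\Gamma^2\,dr\,dz=-\iint_{\{\psi=0\}}\zeta\,\boldsymbol v\cdot\nabla\varphi\,dr\,dz=0.$$

The last equality holds because $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$.

As $\Gamma>0$, it follows that $\partial_zS=0$ almost everywhere on $\{\psi=0\}$. Together with Step 2, this gives $S=S(s)$. The maximum and minimum principles on sub-annuli pass to the uniform limit, so $S$ is nondecreasing.

**Step 4: $S=s$.** Push the measure $|\nabla S_n|^2\,r\,dr\,dz/L$ forward by the map $(s,S_n)$. By (3.2), its second marginal is $2(\sigma+m_n)\,d\sigma$. By uniform convergence, every weak limit is supported on the graph of $S$. All but countably many values $\sigma$ have a unique preimage under $S$, so the marginal determines this limit. Thus, for every continuous $\chi$,

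$$\int_D\chi(s)|\nabla S_n|^2\to2\int_{s_1}^1\chi\,(S+m)S'\,ds .\tag{E.2}$$

For $\chi\ge0$, weak lower semicontinuity shows that this limit is at least $2\int\chi sS'^2\,ds$. Hence

$$g:=S+m-sS'\ge0$$

almost everywhere on $\{S'>0\}$. Where $S'=0$, we have $g=S+m>0$.

Now use $\|\nabla\boldsymbol v_n\|^2=\mathcal P_n/\nu_n$, together with (3.3) and with (E.2) for $\chi=1/s$. This gives

$$0\le2A^2h+2Am(\Omega_2-\Omega_1)-2A^2\int_{s_1}^1\frac{(S+m)S'}s\,ds=-2A\int_{s_1}^1\frac{\Gamma g}{s^2}\,ds .$$

The equality follows by integrating by parts, since $g/s^2=-((S+m)/s)'$. Because $A$ and $\Gamma$ are positive, $g=0$. So $(S+m)/s$ is constant, and the two wall conditions force $m=0$ and $S=s$.

**Step 5: conclusion.** The functions $\rho_n=S_n/s$ tend to $1$ uniformly. Expanding the squares, integrating by parts and using (3.2), we find

$$\int_Ds|\nabla\rho_n|^2=\int_D\frac{|\nabla S_n|^2}s-2h,$$

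$$\int_D\frac{|\nabla\rho_n|^2}{\rho_n^2}=\|\nabla\log S_n\|^2-\|\nabla\log s\|^2=\frac{2m_nh}{s_1}.$$

Since $\Omega_2-\Omega_1=-Bh/s_1$, equation (3.3) becomes

$$\|\nabla\boldsymbol v_n\|^2+A\int_D\big(As+B\rho_n^{-2}\big)|\nabla\rho_n|^2=0 .$$

The factor $As+B\rho_n^{-2}$ converges uniformly to $\Gamma_C\ge\Gamma_1>0$. For large $n$ we therefore have $\boldsymbol v_n=0$ and $\rho_n=1$. This is Couette flow, which is a contradiction. ∎
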